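\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\dotle}{\mathrel{\dot{\le}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}

\begin{document}

\title{On an Achievable Secrecy Exponent:\\ A Proof by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give an elementary proof of the exponential bound of Bastani Parizi and
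  Telatar on the information that an i.i.d.\ random code leaks over a
  memoryless wire-tap channel with finite alphabets. The exponent, first
  obtained by Hayashi, is recovered in full at every rate. The proof writes
  $u+u\log u$ as a multiple of $u^2$, expands the square, and bounds the
  multiplier in one way on the diagonal and in another way off it. Its only
  analytic tool is $\log x\le x-1$. It needs no conditioning, Jensen's
  inequality, subadditivity of powers, truncation, or types.
\end{abstract}

\section{Introduction}
In the wire-tap model of Wyner \cite{wyner1975}, Alice maps a message
$W\in\{1,\dots,M\}$ to a sequence $\bX$ of $n$ input letters, which is fed to
two memoryless channels. The channel $\sfV:\calX\to\calY$ delivers $\bY$ to
Bob, who must recover $W$. The channel $\sfW:\calX\to\calZ$ delivers $\bZ$ to
Eve, who should learn almost nothing about it.

For an input distribution $P_X$, every rate below $I(X;Y)-I(X;Z)$ permits
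reliable communication with $\frac1nI(W;\bZ)\to0$
\cite{wyner1975,csiszar1978}. The same rates permit \emph{strong secrecy},
that is, $I(W;\bZ)\to0$ \cite{maurer2000}.

The usual encoder keeps a sub-code of rate $R'$ for each message and sends a
uniformly chosen member of it. When the sub-codes are drawn at random and
$R'>I(X;Z)$, the distribution $P_{\bZ|W=w}$ seen by Eve is typically close to
the product distribution $P_Z^n$, which does not depend on $w$. This is the
\emph{channel resolvability} approach to secrecy
\cite{han1993,hayashi2006,bloch2013}. The leakage then vanishes exponentially,
and one asks how fast.

\begin{definition}
  We call $E$ a \emph{secrecy exponent} at the rate pair $(R,R')$ if some
  sequence of codes with message rate $R$ and encoder randomness rate $R'$ has
  vanishing error probability and satisfies
  $\limsup_{n\to\infty}\frac1n\log I(W;\bZ)\le-E$.
\end{definition}

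Hayashi found a secrecy exponent in \cite{hayashi2006} and improved it in
\cite{hayashi2011} by means of universal hashing. Han, Endo and Sasaki
\cite{han2014}, Hayashi and Matsumoto \cite{hayashiMatsumoto}, and Bastani
Parizi and Telatar \cite{parizi2015} showed that i.i.d.\ random codes attain
the improved exponent without hashing. When $I(X;Z)>0$, it is the exact decay
rate of the ensemble average of $D(P_{\bZ|W=w}\Vert P_Z^n)$ \cite{parizi2017}.

The proofs of this bound that we know are of two kinds. The one in
\cite{parizi2015} sorts the codewords by conditional type, separates large
likelihood ratios from small ones, and evaluates the resulting exponents by
convex duality. The shorter ones condition on the transmitted codeword, remove
the other codewords by Jensen's inequality, and then apply a further inequality
such as $(a+b)^\lambda\le a^\lambda+b^\lambda$. The conditioning step appears
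in the work of Hou and Kramer \cite{hou2013}, and versions that reach the full
exponent are in \cite{hayashiMatsumoto,yu2019,cheng2025}.

In this paper we prove \cite[Theorem~1]{parizi2015} by a small change to the
familiar second-moment calculation, which bounds the divergence by the
$\chi^2$-divergence and expands a square. That calculation already treats the
cross terms well enough. It misses the exponent only because of the diagonal
terms. Applying $\log x\le x-1$ at a different point for those terms repairs
the loss. The resulting inequality holds for each individual code, and the
theorem follows by taking its expectation.

\section{Notation}
All alphabets are finite. Logarithms are natural, and $0\log0=0$. Capital
letters stand for random variables, small letters for their values, and bold
letters for sequences of length $n$. The memoryless extensions of a
distribution $P$ and a channel $\sfW$ are $P^n$ and $\sfW^n$, and
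$D(\cdot\Vert\cdot)$ is the Kullback--Leibler divergence. A sum over $i\ne j$
runs over ordered pairs. Finally, $f(n)\dotle g(n)$ means
$\limsup_{n\to\infty}\frac1n\log\frac{f(n)}{g(n)}\le0$.

\section{Result}
Fix $P_X$ and let $(X,Z)$ have distribution $P_X(x)\sfW(z|x)$. After deleting
the letters of probability zero, we may take $P_X$ and $P_Z$ to be strictly
positive.

The ensemble is that of \cite{parizi2015}. Let $R'\ge0$ and
$M'\triangleq\lceil\exp(nR')\rceil$. Each message $w$ is given $M'$ codewords
$\bX_{w,1},\dots,\bX_{w,M'}$, all drawn independently from $P_X^n$. Alice
chooses among them uniformly, so for a given code Eve sees
\begin{equation}
  P_{\bZ|W}(\bz|w)=\frac1{M'}\sum_{j=1}^{M'}\sfW^n(\bz|\bX_{w,j}).
  \label{eq:output}
\end{equation}

\begin{theorem}\label{thm:main}
  For this ensemble, every message $w$, every $n\ge1$ and every
  $0<\lambda\le1$,
  \begin{equation}
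    \EE\bigl[D(P_{\bZ|W=w}\Vert P_Z^n)\bigr]
    \le\frac1\lambda\,e^{-n[\lambda R'-F_0(\lambda)]},
    \label{eq:finite}
  \end{equation}
  where
  \begin{equation*}
    F_0(\lambda)\triangleq\log\sum_{z}P_Z(z)\sum_{x}
    P_{X|Z}(x|z)^{1+\lambda}P_X(x)^{-\lambda}.
  \end{equation*}
  Consequently,
  \begin{equation}
    \EE\bigl[D(P_{\bZ|W=w}\Vert P_Z^n)\bigr]
    \dotle\exp[-nE_{\rm s}(P_X,\sfW,R')]
    \label{eq:main}
  \end{equation}
  with
  \begin{equation*}
    E_{\rm s}(P_X,\sfW,R')\triangleq
    \max_{0\le\lambda\le1}\{\lambda R'-F_0(\lambda)\}.
  \end{equation*}
\end{theorem}

\begin{remark}
  By Bayes' rule,
  \begin{equation}
    e^{F_0(\lambda)}=\sum_{x,z}P_X(x)P_Z(z)
    \Bigl(\frac{\sfW(z|x)}{P_Z(z)}\Bigr)^{1+\lambda}.
    \label{eq:bayes}
  \end{equation}
  Thus $F_0$ is smooth on $[0,1]$, with $F_0(0)=0$ and $F_0'(0)=I(X;Z)$. In
  particular, $E_{\rm s}>0$ whenever $R'>I(X;Z)$.
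\end{remark}

Statement \eqref{eq:main} is \cite[Theorem~1]{parizi2015}. The finite-length
form \eqref{eq:finite} is also known \cite{han2014,hayashiMatsumoto}; our
contribution is the proof. Standard expurgation, carried out in the Appendix,
gives the operational consequence \cite[Corollary~2]{parizi2015}.

\begin{corollary}\label{cor:existence}
  Given $P_X$ and $R,R'\ge0$, there is a sequence of codes with
  $\lceil\exp(nR)\rceil$ messages and $M'$ codewords per message such that,
  uniformly over the distribution of $W$,
  \begin{align*}
    P_{\rm e}&\dotle\exp[-nE_{\rm r}(P_X,\sfV,R+R')],\\
    I(W;\bZ)&\dotle\exp[-nE_{\rm s}(P_X,\sfW,R')].
  \end{align*}
  Here $P_{\rm e}$ is Bob's error probability and $E_{\rm r}$ is the random
  coding exponent \eqref{eq:Er}. In particular, $E_{\rm s}$ is a secrecy
  exponent if $R+R'<I(X;Y)$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
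Fix $w$. For $\bz\in\calZ^n$ put
\begin{equation*}
  A_j(\bz)\triangleq\frac{\sfW^n(\bz|\bX_{w,j})}{M'P_Z^n(\bz)},
  \qquad
  U(\bz)\triangleq\sum_{j=1}^{M'}A_j(\bz).
\end{equation*}
For each $\bz$, the $A_j(\bz)$ are non-negative and i.i.d.\ with mean $1/M'$.
By \eqref{eq:output},
\begin{equation}
  D(P_{\bZ|W=w}\Vert P_Z^n)=\sum_{\bz}P_Z^n(\bz)\,U(\bz)\log U(\bz).
  \label{eq:div}
\end{equation}
We need one inequality about real numbers.

\begin{lemma}\label{lem:square}
  If $a_1,\dots,a_m\ge0$ have sum $u$, and $0<\lambda\le1$, then
  \begin{equation}
    u+u\log u\le\sum_{i\ne j}a_ia_j+\frac1\lambda\sum_ja_j^{1+\lambda}.
    \label{eq:square}
  \end{equation}
\end{lemma}

Set $a_j=A_j(\bz)$ in \eqref{eq:square} and take expectations. The first term
on the left has mean $1$, and the first sum on the right has mean
$M'(M'-1)/M'^2\le1$. Hence
\begin{equation}
  \EE[U(\bz)\log U(\bz)]\le\frac{M'}\lambda\,
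  \EE\bigl[A_1(\bz)^{1+\lambda}\bigr].
  \label{eq:pointwise}
\end{equation}
By \eqref{eq:div}, the expected divergence is therefore at most
\begin{equation*}
  \frac1{\lambda M'^{\lambda}}\sum_{\bx,\bz}P_X^n(\bx)P_Z^n(\bz)
  \Bigl(\frac{\sfW^n(\bz|\bx)}{P_Z^n(\bz)}\Bigr)^{1+\lambda}.
\end{equation*}
This sum is the $n$-th power of \eqref{eq:bayes}, and $M'\ge e^{nR'}$, so
\eqref{eq:finite} holds. Letting $n\to\infty$ gives the exponent
$\lambda R'-F_0(\lambda)$ for each $\lambda\in(0,1]$. By continuity the
supremum of these exponents is $E_{\rm s}$, which proves \eqref{eq:main}.
\hfill\IEEEQED

\begin{IEEEproof}[Proof of Lemma~\ref{lem:square}]
  Both sides vanish if $u=0$. Otherwise let $\theta\triangleq(1+\log u)/u$, so
  that
  \begin{equation*}
    u+u\log u=\theta u^2=\sum_{i\ne j}\theta a_ia_j+\sum_j\theta a_j^2.
  \end{equation*}
  Since $1+\log u\le u$, we have $\theta\le1$, which bounds the first sum.
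  Since $\lambda(1+\log u)\le1+\log(u^\lambda)\le u^\lambda$, we also have
  $\theta\le u^{\lambda-1}/\lambda$. Together with $a_j\le u$, this gives
  $\theta a_j^2\le a_j^{1+\lambda}/\lambda$, which bounds the second sum.
\end{IEEEproof}

\section{Discussion}
We have obtained the exponent of \cite{hayashi2011,parizi2015} from three
facts: $\log x\le x-1$; a sum of non-negative terms is at least each of them;
and the means of independent variables multiply. Along the way,
\eqref{eq:pointwise} gives the bound for individual output sequences in
\cite[Lemma~3]{parizi2015}, because the expectation on its right side factors
over the letters of $\bz$.

The shortest earlier argument we know combines the conditioning step of
\cite{hou2013} with a power bound on the logarithm. Apart from the constant, it
is the classical case of the proof of \cite[Proposition~3.1]{cheng2025}. With
$\bz$ suppressed, it reaches \eqref{eq:pointwise} as follows:
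\begin{align*}
  \EE[U\log U]
  &=\textstyle\sum_j\EE\bigl[A_j\,\EE[\log U\mid\bX_{w,j}]\bigr]\\
  &\le\textstyle\sum_j\EE\bigl[A_j\log\EE[U\mid\bX_{w,j}]\bigr]\\
  &\le\textstyle\sum_j\EE[A_j\log(1+A_j)]\\
  &\le\textstyle\frac1\lambda\sum_j\EE[A_j\log(1+A_j^\lambda)]\\
  &\le\textstyle\frac1\lambda\sum_j\EE[A_j^{1+\lambda}].
\end{align*}
These steps use, in order, conditioning on a codeword, the conditional Jensen
inequality, the conditional mean of the other codewords, the subadditivity of
$x^\lambda$, and $\log x\le x-1$. The R\'enyi-divergence proofs of
\cite{hayashiMatsumoto,yu2019} condition in the same way, with $x^\lambda$ in
place of the logarithm. This argument is itself short, and our saving over it
lies more in tools than in lines. Of its three analytic inequalities we keep
only the last, and the probabilistic part reduces to $\EE[A_j]=1/M'$ and
$\EE[A_iA_j]=1/M'^2$ for $i\ne j$. We do not improve the constant: finer
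estimates of $\log(1+a)$ lower the factor $1/\lambda$
\cite{cheng2025,gour2026}, without changing the exponent.

Our starting point is classical. At $\lambda=1$, Lemma~\ref{lem:square} is
$u\log u\le u^2-u$, the bound of divergence by $\chi^2$-divergence. Quadratic
bounds are applied in \cite{hayashi2006,parizi2015} after the large likelihood
ratios have been split off. Separating the diagonal of a square in order to
estimate a moment of order between one and two is also an old device; Kahane
and Peyri\`ere \cite{kahane1976} combine it with subadditivity in their study
of multiplicative cascades. The step we have not found in earlier work is the
use of two different bounds on the common multiplier $\theta$, which makes both
truncation and subadditivity unnecessary.

Unlike the conditional argument, ours bounds the divergence before any average
over codes is taken. Define
\begin{align*}
  K(\bx,\bx')&\triangleq\sum_{\bz}
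  \frac{\sfW^n(\bz|\bx)\,\sfW^n(\bz|\bx')}{P_Z^n(\bz)},\\
  G_\lambda(\bx)&\triangleq\sum_{\bz}
  \frac{\sfW^n(\bz|\bx)^{1+\lambda}}{P_Z^n(\bz)^{\lambda}}.
\end{align*}
Substitute \eqref{eq:square} in \eqref{eq:div} and use
$\sum_{\bz}P_Z^n(\bz)U(\bz)=1$. For \emph{every} sub-code
$\bx_1,\dots,\bx_{M'}$ and every $0<\lambda\le1$, this gives
\begin{align*}
  D(P_{\bZ|W=w}\Vert P_Z^n)
  &\le\frac1{M'^2}\sum_{i\ne j}K(\bx_i,\bx_j)-1\\
  &\quad+\frac1{\lambda M'^{1+\lambda}}\sum_jG_\lambda(\bx_j).
\end{align*}
Both $K$ and $G_\lambda$ are products over the $n$ letters, so the bound can be
evaluated from the joint compositions of pairs of codewords. It also shows how
little independence is needed. Theorem~\ref{thm:main} holds for any ensemble in
which each codeword has distribution $P_X^n$ and the average of
$\EE[K(\bX_{w,i},\bX_{w,j})]$ over $i\ne j$ is at most $1$.

\appendix[Proof of Corollary~\ref{cor:existence}]
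We follow the expurgation in \cite[Appendix~B]{parizi2015}. For Bob's channel
we use Gallager's bound \cite[Theorem~5.6.2]{gallager1968}, which plays no part
in Theorem~\ref{thm:main}. It says that if $N$ codewords are drawn
independently from $P_X^n$ and decoded by maximum likelihood, then each has
expected error probability at most $N^\rho e^{-nE_0(\rho)}$ for all
$0\le\rho\le1$, where
\begin{equation*}
  E_0(\rho)\triangleq-\log\sum_y
  \Bigl(\sum_xP_X(x)\sfV(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho}.
\end{equation*}
The random coding exponent is
\begin{equation}
  E_{\rm r}(P_X,\sfV,r)\triangleq\max_{0\le\rho\le1}\{E_0(\rho)-\rho r\}.
  \label{eq:Er}
\end{equation}
It is positive for $r<I(X;Y)$, since $E_0(0)=0$ and $E_0'(0)=I(X;Y)$.

Let $M\triangleq\lceil e^{nR}\rceil$ and draw sub-codes for $2M$ messages.
There are $2MM'\le8e^{n(R+R')}$ codewords in all. Bob finds the most likely
codeword and declares the message to which it belongs. Write $e_w$ for his
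error probability given $w$, and put
$d_w\triangleq D(P_{\bZ|W=w}\Vert P_Z^n)$. Gallager's bound and
\eqref{eq:finite} give
\begin{align*}
  \EE[e_w]&\le\alpha_n\triangleq8e^{-nE_{\rm r}(P_X,\sfV,R+R')},\\
  \EE[d_w]&\le\beta_n\triangleq\inf_{0<\lambda\le1}
  \frac1\lambda\,e^{-n[\lambda R'-F_0(\lambda)]}.
\end{align*}
Here $\beta_n\ge e^{-nE_{\rm s}}>0$, and $\beta_n\dotle e^{-nE_{\rm s}}$ as in
Section~\ref{sec:proof}. Some code in the ensemble therefore satisfies
\begin{equation*}
  \sum_{w=1}^{2M}\Bigl(\frac{e_w}{\alpha_n}+\frac{d_w}{\beta_n}\Bigr)\le4M.
\end{equation*}
The $2M$ summands are non-negative, so at least $M$ of them are at most $4$.
Keep $M$ such messages. Keep the decoder as well, counting a discarded message
at its output as an error. For every distribution $P_W$ on the retained
messages, we then have $P_{\rm e}\le4\alpha_n$ and
\begin{equation*}
  I(W;\bZ)=\sum_wP_W(w)\,d_w-D(P_{\bZ}\Vert P_Z^n)\le4\beta_n.
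\end{equation*}
This proves the corollary. \hfill\IEEEQED

\end{document}
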